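# A Mod 2 Obstruction to Hidden Monotonicity of Variational Inequalities, and Transverse Flows in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which variational inequalities become pseudomonotone for a suitable Hadamard metric. The data are smooth, the feasible set is compact and satisfies the Mangasarian–Fromovitz condition, and there is a unique, nondegenerate solution. We show that if such a metric exists, then a change of variables makes the problem strongly monotone in Euclidean space. For convex feasible sets in dimension $n\ge3$ we construct an obstruction with values in $\mathbb Z/2$. For generic data it is the only obstruction when $n\ge4$, and also when $n=3$ and the solution is interior. The corresponding statement is false in the plane. The three-dimensional case rests on a flexibility theorem for flows transverse to a generic plane field whose twisting changes sign. That theorem fails for contact structures.

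**AMS subject classifications:** 47J20, 49J40, 90C33, 57R25, 58A30

**Key words:** Variational inequality, pseudomonotone vector field, Hadamard manifold, hidden monotonicity, transverse flow.

## 1. Introduction

Variational inequalities on Hadamard manifolds were introduced by Németh [16], and many iterative methods have since been designed for them. Tang and Huang [17] extended Korpelevich's method to pseudomonotone vector fields. Yao, Jin and Zhao [22] added inertia and a Halpern step, assuming a lower curvature bound and the convexity of certain half-spaces.

Two observations motivate this line of work in [22]. Transferring a problem to Euclidean space by a diffeomorphism may destroy its pseudomonotonicity. In the other direction, a nonmonotone problem may become monotone under a new metric, as da Cruz Neto *et al.* [5] showed. This raises two questions. Can the loss of monotonicity be avoided by a better diffeomorphism? And which problems can be made monotone?

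Analogous questions have been studied for minimization. Udrişte [18] and Wang and Ye [20] gave criteria for a function to be geodesically convex for some metric or connection. Boumal *et al.* [3] proved that a smooth, globally Polyak–Łojasiewicz function with a single critical point is a convex quadratic in suitable coordinates. Grüne *et al.* [9] obtained a related normal form for Lyapunov functions. These normal forms are built from level sets, which a general variational inequality does not have.

Let $C\subset\mathbb R^n$ be compact, let $F$ be a smooth map from a neighbourhood of $C$ to $\mathbb R^n$, and let $\alpha:=\langle F,\cdot\rangle$ be the associated 1-form. We seek $p\in C$ such that
$$\alpha_p(v)\ge0\quad\text{for all } v \text{ in the tangent cone of } C \text{ at } p. \tag{1.1}$$
A *model* of (1.1) is a diffeomorphism $\varphi$ from a neighbourhood of $C$ onto an open subset of a Hadamard manifold $\mathscr H$ such that $\varphi(C)$ is convex. It determines a vector field $V$ by
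$$\langle V(\varphi(x)),d\varphi_x v\rangle=\alpha_x(v).$$
This rule takes gradients to gradients. It turns (1.1) into the problem of finding $p\in\varphi(C)$ with $\langle V(p),\mathrm{Exp}_p^{-1}q\rangle\ge0$ for all $q\in\varphi(C)$. The model is *pseudomonotone* if
$$\langle V(q),\mathrm{Exp}_q^{-1}q'\rangle\ge0\implies\langle V(q'),\mathrm{Exp}_{q'}^{-1}q\rangle\le0\quad\text{for all }q,q'\in\varphi(C). \tag{1.2}$$
It is a *strongly monotone flat model* if $\mathscr H=\mathbb R^n$ and $V$ is strongly monotone on $\varphi(C)$.

Under a constraint qualification and nondegeneracy of the solution, we prove that a pseudomonotone model exists only if a strongly monotone flat model does (Theorem 3.1). When moreover $C$ is convex, the solution is unique and $n\ge3$, we define a *twist* $\tau(F)\in\mathbb Z/2$. Our main result, Theorem 4.2, says that a generic such problem has these models if and only if $\tau(F)=0$. For $n=3$ we require the solution to be interior. Both values of the twist occur, so uniqueness and nondegeneracy of the solution are not enough.

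The proof reduces to making a given flow transverse to the hyperplane field $\ker\alpha$ by a diffeomorphism. Flexibility theorems are known for transverse maps (Bhowmick [2]), for certain transverse embeddings in contact manifolds (Cardona and Presas [4]), and for transverse knots in dimension at least four (Martínez-Aguinaga and del Pino [15]). Here the transverse curves must fill the whole space. For $n\ge4$ we use rapid oscillations in the tradition of convex integration [6].

For $n=3$ the statement is false for contact structures, by a theorem of Giroux [8]. We show that it holds for generic $\alpha$ as soon as $\alpha\wedge d\alpha$ changes sign somewhere in the connected manifold (Theorem 4.1). A generic interior solution forces such a sign change.

Section 2 fixes the assumptions and quotes some classical facts. Section 3 constructs flat models and defines the twist. Section 4 proves the flexibility theorem and the main result. Examples are given in Section 5, and Section 6 lists what remains open.

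## 2. Preliminaries

Smooth means $C^\infty$. We use the following conditions.

**(C1)** The nonempty compact set $C$ is defined, inside an open set, by finitely many smooth inequalities $g_j\le0$. At each point of $C$ some vector $v$ has $dg_j(v)>0$ for all active $j$.

**(C2)** The point $p$ is a *nondegenerate* solution. That is, the active differentials $dg_j$ are independent at $p$, we have $\alpha_p=-\sum\lambda_jdg_j$ over the active $j$ with all $\lambda_j>0$, and $DF(p)+\sum\lambda_j\nabla^2g_j(p)$ is positive definite, as a quadratic form, on the common kernel of these $dg_j$.

**(C3)** The set $C$ is convex and $p$ is the only solution.

For interior $p$, condition (C2) says that $F(p)=0$ and that the symmetric part of $DF(p)$ is positive definite. Conditions (C1) and (C2) do not depend on coordinates. Under (C1) the tangent cone is $\{v: dg_j(v)\le0 \text{ for active } j\}$. Hence $x\in C$ fails to be a solution exactly when some $v$ satisfies
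$$\alpha_x(v)>0,\qquad dg_j(v)>0\quad\text{for all } j \text{ active at } x. \tag{2.1}$$

We use the transversality theorems and Hopf's degree theorem as in [10], together with four classical results.

**Lemma 2.1** (Tietze–Nakajima, cf. [19]). *A closed, connected, locally convex subset of $\mathbb R^n$ is convex.*

**Lemma 2.2** (cf. Whitehead [21]). *Let $G_n$ be the space of continuous self-maps of $S^{n-1}$. For $n\ge3$, the group $\pi_1(G_n,\mathrm{id})$ is $\mathbb Z/2$, generated by a full rotation in a coordinate plane.*

This follows by comparing the evaluation fibrations of $SO(n)$ and $G_n$ over $S^{n-1}$, since $J:\pi_1(SO(n-1))\to\pi_n(S^{n-1})$ is an isomorphism.

A vector $v$ is called *positive* if $\alpha(v)>0$. An arc is positive if its velocity is.

**Lemma 2.3** (cf. Geiges [7, Section 3.3]). *If $\alpha\wedge d\alpha$ has no zero on a connected 3-manifold, then any two germs of positive arcs can be joined, in either order, by a smooth positive arc.*

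**Lemma 2.4** (cf. Banyaga [1, Section 2.1]). *Let $h$ be joined to the identity by a compactly supported isotopy, and let an open cover be given. Then $h$ is a finite product of diffeomorphisms, each compactly supported in a member of the cover and as $C^1$-close to the identity as desired.*

## 3. Flat Models and the Twist

In this section we reduce the existence of a model to the existence of a flow. For a 1-form $\beta=\sum\beta_kdy_k$ write $D\beta(v,v):=\sum\partial_i\beta_k\,v_iv_k$. We call the coordinates $y$ *convexifying* at a point of $C$ if $D\alpha$ is positive definite there and $D(dg_j)$ is positive definite on $\ker dg_j$ for every active $j$.

Near such a point $g_j+Mg_j^2$ is strongly convex for large $M$, so $C$ is locally convex. By Lemma 2.1, if $C$ is connected, global coordinates that are convexifying at all its points form a strongly monotone flat model.

**Lemma 3.1.** *Under (C1) and (C2), there is a chart $y$ centred at $p$ and convexifying at $p$. Near $p$ in $C\setminus\{p\}$, its Euler field $E:=\sum y_i\partial_{y_i}$ satisfies $\alpha(E)\ge c|y|^2$ with $c>0$, and $dg_j(E)>0$ wherever $j$ is active.*

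*Proof.* Let $g_1,\dots,g_k$ be active at $p$, and take coordinates $z$ centred at $p$ with $z_j=-g_j$ for $j\le k$. In them, the form $Q:=D\alpha(0)$ is positive definite on $\{v_1=\dots=v_k=0\}$. Substitute $z_j=y_j+My_j^2-\varepsilon|y|^2$ for $j\le k$, and $z_j=y_j$ otherwise. Then $Q(v)$ becomes
$$Q(v)+2\sum_{j\le k}\lambda_j\big(Mv_j^2-\varepsilon|v|^2\big),$$
which is positive definite for $M$ large and then $\varepsilon>0$ small. The Hessian of $g_j$ on $\{v_j=0\}$ is $2\varepsilon|v|^2$. Thus $y$ is convexifying at $p$.

On a small ball $\alpha$ is strongly monotone and $C$ is convex, so $\alpha_y(y)\ge\alpha_0(y)+c|y|^2\ge c|y|^2$. The last claim follows from the strict convexity of $g_j+M'g_j^2$ for large $M'$. $\square$

A smooth vector field $X$ near $C$ is called *outward* if $X(p)=0$, $DX(p)=I$, and at every other point of $C$ we have $X\ne0$ and $dg_j(X)>0$ for all active $j$. Its backward flow preserves $C$. An outward field is *radial* if all its backward orbits in $C$ tend to $p$. It is *positive* if $\alpha(X)>0$ on $C\setminus\{p\}$.

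If $p$ is the only solution, then (2.1), Lemma 3.1 and a partition of unity give a positive outward field $Y$ with
$$\alpha(Y)\ge c|x-p|^2\quad\text{on }C. \tag{3.1}$$
In general $Y$ is not radial.

**Theorem 3.1.** *Under (C1) and (C2), the following are equivalent.*

1. *Problem (1.1) has a pseudomonotone model.*
2. *There is a positive radial field.*
3. *Problem (1.1) has a strongly monotone flat model.*

*Proof.* Clearly 3 implies 1.

Assume 1, and identify $C$ with $\varphi(C)$. Let $\gamma$ be a nonconstant geodesic in $C$ starting at $p$. If $\alpha(\gamma'(0))=0$, then $(g_j\circ\gamma)'(0)=0$ and $(g_j\circ\gamma)''(0)\le0$ for all $j$ active at $p$. With $\beta:=\alpha+\sum\lambda_jdg_j$, condition (C2) gives
$$\frac{d}{dt}\Big|_{t=0}\alpha(\gamma')=D\beta(\gamma',\gamma')-\sum\lambda_j(g_j\circ\gamma)''(0)>0.$$
So in every case $\alpha(\gamma'(t))>0$ for small $t>0$. By (1.2) this holds for all $t>0$.

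Therefore $X_0(x):=-\mathrm{Exp}_x^{-1}p$ satisfies $\alpha(X_0)>0$ off $p$, and $dg_j(X_0)\ge0$ for active $j$. In particular $p$ is the only solution. For small $\varepsilon>0$ the field $(1-\varepsilon)X_0+\varepsilon Y$ is positive and outward. It increases the distance from $p$, so it is radial.

Now assume 2, and let $X$ be positive and radial, with flow $\phi_t$. Both $X$ and $E$ increase $|y|$ near $p$, so after patching we may assume $X=E$ there. For large $T$, the map $e^Ty\circ\phi_{-T}$ extends $y$ to coordinates on a neighbourhood of $C$ in which $X$ is the Euler field. We work in these coordinates and put $\rho:=|y|$ and $e:=y/\rho$.

Choose $\rho_0>0$ such that $y$ is convexifying on $C\cap\{\rho\le2\rho_0\}$. Let $\beta$ stand for $\alpha$, or for $dg_j$ at a point where $j$ is active. There are $c,L>0$ such that on $C\cap\{\rho\ge\rho_0\}$
$$\beta(e)\ge c,\qquad|\beta|\le L,\qquad|D\beta(v,v)|\le L|v|^2.$$
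Put $\delta:=\min\{\rho_0/2,\ c^2\rho_0/(4L^2)\}$. Let $m$ be a smooth nondecreasing function, equal to $0$ on $[0,\rho_0]$ and to a constant $M\ge1/\delta$ on $[\rho_0+\delta,\infty)$. Define
$$\sigma(\rho):=\int_0^\rho\exp\Big(-\int_0^sm\Big)ds,\qquad u:=\frac{\sigma}{\rho\sigma'}\ge1.$$

We take $\sigma(\rho)e$ as new coordinates. Consider a curve that is affine in them, with $y$-velocity $v=re+w$, where $w\perp e$. Differentiating twice shows that its $y$-acceleration is
$$\Gamma(v)=\Big(mr^2+\frac{u-1}{\rho}|w|^2\Big)e+\frac2\rho\Big(1-\frac1u\Big)rw.$$
The quadratic form of $\beta$ in the new coordinates is $D\beta(v,v)+\beta(\Gamma(v))$.

We have $1-1/u\le1-\sigma'\le\min\{1,\int_0^\rho m\}\le\delta m$. For $\rho\ge\rho_0$, Young's inequality therefore gives
$$\beta(\Gamma(v))\ge\Big(cm-\frac{2L^2}{c\rho_0}\Big(1-\frac1u\Big)\Big)r^2+\frac{c(u-1)}{2\rho}|w|^2\ge\frac c2\Big(mr^2+\frac{u-1}\rho|w|^2\Big).$$
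Since $\Gamma=0$ for $\rho\le\rho_0$, the new coordinates are convexifying where $\rho\le2\rho_0$. Where $\rho\ge2\rho_0$, we have $m=M$ and $u\ge(\rho_0/\rho)e^{M\rho_0/2}$, so the last expression exceeds $L|v|^2$ for large $M$. Finally, $C$ is connected because $X$ is radial. This proves 3. $\square$

**Remark 3.1.** The last step is a version of the classical convexification of a function by an exponential. The theorem also shows that a problem with a pseudomonotone model has a convex feasible set in some coordinates. Thus (C3) loses nothing in the search for models.

From now on assume (C1)–(C3) and $n\ge3$. Let $\Pi$ be the Euclidean projection onto $C$. Consider a continuous field $X$ on $C$ such that
$$X(x)=x-p+O(|x-p|^2),\qquad X\neq0\ \text{ off }p,\qquad\langle X(x),\nu\rangle\ge0 \tag{3.2}$$
for all outer normals $\nu$ of $C$ at $x$. Outward fields have these properties.

The map $\widehat X(z):=X(\Pi z)+z-\Pi z$ vanishes only at $p$. It differs from $z-p$ by a bounded term that is $O(|z-p|^2)$. Hence the maps
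$$S^{n-1}\ni\theta\mapsto\widehat X(p+r\theta)/|\widehat X(p+r\theta)|,\qquad0<r<\infty,$$
tend to the identity as $r\to0$ and as $r\to\infty$. They define a class $[X]\in\pi_1(G_n,\mathrm{id})$. The *twist* of the problem is
$$\tau(F):=[Y]\in\mathbb Z/2,$$
where $Y$ is any positive outward field. Such fields form a convex set, so the choice does not matter.

Put $\Omega:=\operatorname{int}C\setminus\{p\}$. Two nowhere zero fields on $\Omega$ are *compactly homotopic* if they are homotopic through nowhere zero fields that all agree outside one compact subset of $\Omega$.

**Proposition 3.1.** *Let (C1)–(C3) hold with $n\ge3$, and let $Y$ be positive and outward.*

1. *Every radial field $X$ has $[X]=0$.*
2. *If $\tau(F)=0$, and if $n\ge4$ or $p$ is interior, then $Y$ is compactly homotopic on $\Omega$ to a radial field.*

*Proof.* For the first claim we use a homotopy that goes back to Krasnosel'skiĭ and Zabreĭko [12]; see also [13]. Let $\phi_t$ be the flow of $X$, and set
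$$X_t(x):=\frac{x-\phi_{-t}(x)}{1-e^{-t}},\qquad0<t<\infty.$$
This family joins $X$ to $x-p$. It has no zero off $p$, because $X$ has no periodic orbit. It satisfies the normal condition in (3.2), because $\phi_{-t}(x)\in C$. Variation of constants gives
$$\phi_{-t}(x)-p=e^{-t}(x-p)+O\big((1-e^{-t})|x-p|^2\big),$$
so the first condition in (3.2) holds uniformly in $t$. Thus $[X]=0$.

For the second claim, take $\varepsilon>0$ so small that the outward field $X':=(1-\varepsilon)(x-p)+\varepsilon Y$ increases $|x-p|$. Let $B$ be an open ball about $p$ in which $Y$ also does so. There is $\delta>0$ such that $dg_j(Y)\ge\delta$ and $dg_j(X')\ge\delta$ at all points of $C\setminus B$ with $g_j\ge-\delta$.

Put $g:=\max g_j$ and $X:=\chi Y+(1-\chi)X'$. Here the cutoff $\chi$ equals $1$ near $\partial C\cup\{p\}$ and is supported in $B\cup\{g>-\delta\}$. A backward orbit of $X$ that avoided $B$ would enter $\{g\le-\delta\}$ and stay there. It would then follow $X'$ into $B$, a contradiction. So $X$ is radial, and $[X]=0=[Y]$.

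Regard the normalized maps $\widehat X,\widehat Y$ as maps $[0,\infty]\times S^{n-1}\to S^{n-1}$. They are homotopic relative to the two ends. They agree outside a compact set $D\subset\Omega$, which we may take to be a shell about $p$ if $p$ is interior, and a ball otherwise.

In the first case the closure of the complement of $D$ deformation retracts onto the ends. In the second it retracts onto the ends together with an arc joining them. The homotopy can then be made stationary on this arc, because $\pi_2(S^{n-1})=0$ for $n\ge4$. In both cases the homotopy extension property gives a homotopy supported in $D$. $\square$

## 4. Transversality Analysis

In this section we make a radial field positive without changing its dynamics. Until Theorem 4.2, $\Omega$ is any connected manifold of dimension $n\ge3$, with an auxiliary Riemannian metric.

Two nowhere zero fields are *conjugate* if one is the image of the other under a compactly supported diffeomorphism. We write $X\sim X'$ if they are conjugate after multiplication by a positive function that equals $1$ outside a compact set.

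A nowhere zero 1-form $\alpha$ is said to be *in general position* if the following holds.

- For $n\ge4$, the zeros of $\alpha\wedge d\alpha$ lie in a properly embedded one-dimensional submanifold $Z$, possibly empty.
- For $n=3$, the form $\alpha\wedge d\alpha$ vanishes transversally along a **nonempty** surface $\mathscr M$, and $\ker\alpha$ is tangent to $\mathscr M$ only at isolated points.

The surface $\mathscr M$ is known as the Martinet surface [14].

Let $K(X):=\{\alpha(X)\le0\}$. We first treat pairs of fields such that
$$\alpha(Y)>0,\qquad K(X)\text{ is compact},\qquad X+kY\ne0\ \text{ for all }k\ge0. \tag{4.1}$$
A *wall* is a compact subset $W$ of a chart that lies in the zero set of a smooth function $l$ with $dl(X)>0$ and $dl(Y)>0$ on $W$. The next lemma makes $X$ positive on walls.

**Lemma 4.1.** *Assume (4.1). Given finitely many walls, a compact neighbourhood $N$ of their union, and $\eta>0$, there is $X'\sim X$ that equals $X$ outside $N$, is positive on the walls, and lies everywhere within $\eta$ of the ray $X+[0,\infty)Y$.*

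*Proof.* Consider one wall. Choose a function $k\ge0$ with $\alpha(X+kY)>0$ on $W$. Let it be supported in $N$, in the part of the chart where $dl(X)$ and $dl(Y)$ are positive. Choose a compactly supported function $c$ on $\mathbb R$ with $c(0)=0$, $c'(0)=1$ and $c'\ge-\eta_1$. Set
$$\Phi(x):=x+\delta\,c(l/\delta)\frac{kY}{dl(X)},\qquad\text{so that}\qquad D\Phi=I+c'(l/\delta)\frac{kY\otimes dl}{dl(X)}+O(\delta).$$
For $\eta_1$ small and then $\delta$ small, the Jacobian is positive. Extended by the identity, $\Phi$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism.

It fixes $W$, where $D\Phi\,X=X+kY$. Elsewhere $D\Phi\,X=X+c'kY+O(\delta)$ and $\Phi(x)=x+O(\delta)$. So $\Phi_*X$ has the required properties.

Treat the walls in turn. If each error is small enough, the remaining walls are still walls, and positivity on the earlier ones persists. $\square$

For small $\eta$, condition (4.1) persists and $K(X')$ lies in any prescribed neighbourhood of $K(X)$. An inequality $dl(X)>0$ also persists on any given compact set where $dl(Y)>0$. We use this to cut $K(X)$ into small pieces.

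**Lemma 4.2.** *Assume (4.1). Cover $K(X)$ by charts $(l_1,\dots,l_n)$ in which all $dl_j(X)$ and $dl_j(Y)$ are positive. Then there is $X'\sim X$ such that $K(X')$ lies in finitely many disjoint open cells. Each cell is a relatively compact coordinate box in one of these charts, and $dl_j(X')>0$ on its closure for all $j$.*

*Proof.* Cover $K(X)$ by the interiors of closed coordinate boxes $P_1,\dots,P_k$, and apply Lemma 4.1 to their faces. The new set $K$ splits into compact pieces $K_i$ lying in the disjoint open sets $O_i:=\operatorname{int}P_i\setminus\bigcup_{j<i}P_j$. Subdivide $P_i$ so finely that the closed cells meeting $K_i$ lie in $O_i$. Then apply Lemma 4.1 to the faces of these cells. $\square$

Such charts exist, because $X$ and $Y$ are linearly independent on $K(X)$. When $n\ge4$, each cell can be repaired from within.

**Lemma 4.3.** *If $n\ge4$, $\alpha$ is in general position and (4.1) holds, then $X\sim X'$ for a positive field $X'$.*

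*Proof.* Near $K(X)$, the plane field spanned by $X$ and $Y$ has codimension at least two, so a generic curve is nowhere tangent to it. After conjugating both fields by a $C^1$-small diffeomorphism, we may assume that this holds for $Z$ near $K(X)$. Short arcs of $Z$ there are walls. By Lemma 4.1 we may therefore assume that $K(X)$ misses $Z$.

At a point of $K(X)$, the covectors $\theta$ with $\alpha\wedge d\alpha\wedge\theta=0$ now form a proper subspace. Hence we can choose the charts in Lemma 4.2 so that each carries fields $A,B$ in $\ker\alpha\cap\ker dl_1$ with $d\alpha(A,B)=1$. Apply that lemma. In each cell take a compactly supported cutoff $\chi$ equal to $1$ on $K(X)$.

Let $\psi_{s,t}$ be the time-$s$ flow of $\chi(A\cos t+B\sin t)$. Since $\alpha(\partial_s\psi)=0$,
$$\partial_s\,\alpha(\partial_t\psi)=d\alpha(\partial_s\psi,\partial_t\psi)=s\chi^2+O(s^2).$$
The flows preserve $l_1$, so $\Phi(x):=\psi_{s,\,Ml_1(x)/s^2}(x)$ is a diffeomorphism. For fixed $M$ it satisfies
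$$\alpha(D\Phi\,X)=\alpha(X)+\tfrac12M\chi^2\,dl_1(X)+O(s).$$
This is positive on $\operatorname{supp}\chi$ for $M$ large and then $s$ small. $\square$

We turn to $n=3$, where $\ker\alpha\cap\ker dl_1$ is only a line. Consider a flow box with $X=\partial_x$ and cross-section $S$. Let $h_x$ be a compactly supported isotopy of $S$ from the identity to $h$, stationary near its ends. The field with orbits $x\mapsto(x,h_x(q))$ is called a *suspension* of $h$. Any two suspensions of $h$ in the box are conjugate, by $(x,q)\mapsto(x,h'_xh_x^{-1}q)$.

In coordinates $(y,z)$ on $S$, a compactly supported diffeomorphism is *vertical* if it preserves $y$, and *horizontal* if it preserves $z$. Either kind can be suspended by linear interpolation.

The following lemma is the key step. It allows a thin sheet of positive orbits to descend a long way along an arc that crosses $\mathscr M$.

**Lemma 4.4.** *Let $T=(-x_0,x_0)\times(-y_0,y_0)\times(z_0,z_4)$ be a flow box of $\partial_x$ in which, up to a positive factor, $\alpha=dz+a\,dx+b\,dy$ with $a>0$. Write $\alpha\wedge d\alpha=\mu\,dx\wedge dy\wedge dz$. Suppose that $\mu_0(z):=\mu(0,0,z)$ has exactly three zeros $z_1<z_2<z_3$, all simple, and that*
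$$(\partial_y-b\,\partial_z)\mu>0\quad\text{at }(0,0,z_2). \tag{4.2}$$
*Let $J\subset(z_1,z_3)$ be a compact interval. Then there is $\eta>0$ with the following property. For every vertical $h$ supported in $(-\eta,\eta)\times J$, a suspension of $h$ is conjugate within $T$ to a positive field.*

*Proof.* We choose a small $\varepsilon$, then a small $\rho$, then a large integer $N$, and finally small $\delta$ and $\nu$. In particular $J\subset[z_1+2\varepsilon,z_3-2\varepsilon]$. Put
$$r:=\sqrt{x^2+y^2},\qquad I:=[z_1+\varepsilon,z_3-\varepsilon],\qquad I':=[z_1-\varepsilon,z_3+\varepsilon].$$

*Step 1. Holonomy of small loops.* Near the axis we measure height by
$$\zeta:=z+a(0,0,z)x+b(0,0,z)y=z+O(r).$$
Then $\ker\alpha$ is defined by $\tilde\alpha=d\zeta+\tilde a\,dx+\tilde b\,dy$, where $\tilde a$ and $\tilde b$ vanish on the axis. In Steps 1 and 2, $\mu$ refers to this form and these coordinates. The function $\mu_0$ is unchanged, and (4.2) says that $\partial_y\mu>0$ at $(0,0,z_2)$.

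A planar path lifts to curves tangent to $\ker\alpha$. Its *holonomy* is the increasing map from initial to final height. Let $G\subset\{r\le\rho\}$ be a disc or a circular cap, with area $|G|$ and centroid $(\bar x,\bar y)$. We claim that the counterclockwise holonomy of $\partial G$, from any base point, is
$$\zeta\mapsto\zeta-|G|\big(\mu(\bar x,\bar y,\zeta)+O(\rho^2)\big). \tag{4.3}$$
For the clockwise holonomy the sign before $|G|$ is reversed.

To see this, let $\gamma_s(t)$, $0\le s\le1$, be the images of $\partial G$ under homotheties centred at the base point. Let $\tilde\gamma_s$ be their lifts from height $\zeta$. The function $m:=\tilde\alpha(\partial_s\tilde\gamma)$ vanishes initially and satisfies
$$\partial_tm=d\tilde\alpha(\partial_t\tilde\gamma,\partial_s\tilde\gamma)=\mu(\tilde\gamma)\det(\partial_t\gamma,\partial_s\gamma)+O(\rho)\,|\partial_t\gamma|\,m.$$
Its final value is the $s$-derivative of the final height. The loops have length $O(\rho)$, and heights vary along them by $O(\rho^2)$. The determinant is minus the area element of $G$. Integrating in $t$ and $s$ gives (4.3).

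*Step 2. Amplification.* Let $u$ be the holonomy of the circle of radius $r$ about the origin. The quotient $(u(\zeta)-\zeta)/r^2$ is smooth in $r$, $\zeta$ and the base angle. By (4.3) it equals $\mp\pi\mu_0(\zeta)+O(r^2)$. Orient the circles so that the leading term is positive on $(z_1,z_2)$. Then $u(I)\subset I$ and $u^{-1}(I')\subset I'$ for all $r\le2\rho$.

From now on $u$ refers to $r=\rho$. It has a unique fixed point $\zeta_*$ in $I$. This point attracts $I$ uniformly, and $\mu_0(\zeta_*)=O(\rho^2)$.

For $|c|<\rho$, let $k_c$ be the holonomy of the following loop. Run along the chord $y=c$ in the direction of increasing $x$, and return along the upper arc if $c\ge0$, or along the lower arc if $c<0$. We base $u$ at the same point. The enclosed cap $G$ has $|G|\le\pi\rho^2/2$, $\bar x=0$ and $|\bar y|\ge\rho/3$. The orientation of the loop and the sign of $\bar y$ change together. Hence (4.2) and (4.3) give a constant $c_1>0$ such that
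$$k_c(\zeta)-\zeta\le|G|\big(|\mu_0(\zeta)|-c_1\rho\big) \tag{4.4}$$
for $\zeta$ in a fixed neighbourhood of $z_2$. On the rest of $I$, the function $|\mu_0|$ is bounded below and $k_c(\zeta)-\zeta\le|G|(|\mu_0(\zeta)|+O(\rho))$. On the other hand,
$$\max\{u(\zeta),u^{-1}(\zeta)\}-\zeta\ge\max\big\{0,\ \pi\rho^2\big(|\mu_0(\zeta)|-O(\rho^2)\big)\big\}.$$
Thus $k_c\le\max\{u,u^{-1}\}$ on $I$. Since $u$ is increasing, it follows for every $N$ that
$$u^{-N}k_cu^N(\zeta)\le\max\{u(\zeta),u^{-1}(\zeta)\}\le\zeta+O(\rho^2),\qquad\zeta\in I,\ |c|<\rho. \tag{4.5}$$

By (4.4), $k_c(\zeta_*)<\zeta_*$, uniformly for $|c|\le\rho/2$. For large $N$ the set $k_cu^N(I)$ therefore lies a fixed distance below $\zeta_*$, and backward iteration carries it below $z_1+\varepsilon$. Fix $N$ such that
$$u^{-N}k_cu^N(\zeta)\le z_1+\varepsilon,\qquad\zeta\in I,\ |c|\le\rho/2. \tag{4.6}$$

*Step 3. Twisting the tube.* Let $R$ be the lift to $\ker\alpha$ of the planar rotation field of period $2\pi$, with the orientation chosen above. Let $\chi(\zeta)$ be a cutoff equal to $1$ on $[z_1-2\varepsilon,z_3+2\varepsilon]$ and supported in $(z_1-3\varepsilon,z_3+3\varepsilon)$. Let $\psi_s$ be the flow of $\chi R$. Take a smooth function $s(r)$ that decreases from $2\pi N$ on $r\le\rho$ to $0$ on $r\ge\rho+\delta$. Define
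$$\Phi(q):=\psi_{s(r)}(q),\qquad\alpha':=\Phi^*\alpha.$$

The flow preserves each cylinder $r=\text{const}$, so $\Phi$ is a diffeomorphism. The flow is also tangent to the foliation that $\alpha$ induces on the cylinder, and it fixes the axis. Hence $(\psi_s^*\alpha)(\partial_z)>0$. Since $\alpha(R)=0$, we have $\alpha'=(\psi_s^*\alpha)|_{s=s(r)}$. The slope $v$ defined by $\alpha'(\partial_x+v\partial_z)=0$ is therefore smooth and bounded independently of $\delta$.

Consider the integral curve of $\partial_x+v\partial_z$ over the chord $y=c$, starting at a height $\zeta\in I$. We claim that it is the image under $\Phi^{-1}$ of the $\alpha$-lift of the chord from height $u^N(\zeta)$. Indeed, the heights of that lift lie in $I'$. Its backward $R$-trajectories thus stay where $\chi=1$, so they make exactly $N$ turns. Consequently the integral curve ends at height $u^{-N}k_cu^N(\zeta)+O(\rho^2)$, where the error is the transport along the arc of the cap.

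Let $\omega$ be a cutoff equal to $1$ on $\{r\le3\rho/2,\ z_1-4\varepsilon\le z\le z_3+4\varepsilon\}$ and supported in $\{r<2\rho,\ z_1-5\varepsilon<z<z_3+5\varepsilon\}$. The field $X_1:=\partial_x+\omega(v+\nu)\partial_z$ satisfies
$$\alpha'(X_1)=(1-\omega)\alpha(\partial_x)+\omega\nu\,\alpha'(\partial_z)>0.$$
It is a suspension of a vertical map $(y,z)\mapsto(y,H_1(y,z))$.

Along an orbit of $X_1$, the height changes by $O(\rho)$ in the region $r\ge\rho+\delta$, with a constant independent of $N$. Its change in the shell $\rho\le r\le\rho+\delta$ tends to zero with $\delta$. Hence, for small $\delta$ and $\nu$, estimates (4.5) and (4.6) show that for $z\in[z_1+2\varepsilon,z_3-2\varepsilon]$
$$H_1(y,z)\le z+\varepsilon\ \text{ for all }y,\qquad H_1(y,z)\le z_1+2\varepsilon\ \text{ for }|y|\le\rho/2. \tag{4.7}$$
The map $H_1(y,\cdot)$ is increasing, and it is the identity outside $(z_1-5\varepsilon,z_3+5\varepsilon)$. Therefore $H_1(y,z)\le z+8\varepsilon$ everywhere.

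*Step 4. Matching the holonomy.* Put $\eta:=\rho/2$ and write $h(y,z)=(y,H(y,z))$. Below, maps are composed in the variable $z$.

Let $\omega_0(y,z)$ be a cutoff, fixed before $\varepsilon$, that equals $1$ near $\{0\}\times[z_1,z_3]$. Set $H_2:=z-8\varepsilon\omega_0$. Its suspension over $x_0/4<x<x_0/2$ has slope $O(\varepsilon)$, so it is positive.

We have $H_2H_1\le z$ everywhere. On the support of $h$, (4.7) gives $H_2H_1\le\min J\le H$. Hence $H_3:=H(H_2H_1)^{-1}$ satisfies $H_3\ge z$. Its suspension by linear interpolation over $x_0/2<x<3x_0/4$ has nonnegative slope, so it is positive too.

Together the three pieces form a suspension $X_2$ of $h$ with $\alpha'(X_2)>0$. Thus $\Phi_*X_2$ is positive. $\square$

We can now insert any holonomy into a positive flow. Let $S$ be a finite union of disjoint closed discs, transverse to $\ker\alpha$ and to $X$. An arc in $S$ tangent to $\ker\alpha$ is called *characteristic*. Let $X^h$ denote the field obtained from $X$ by inserting a suspension of $h$ in a thin flow box $(0,b)\times S$.

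**Lemma 4.5.** *Let $n=3$, let $\alpha$ be in general position, and let $X$ be positive. Suppose that no characteristic arc of $S$ lies in $\mathscr M$. Let $h$ be joined to the identity by an isotopy compactly supported in $\operatorname{int}S$. Then $X^h$ is conjugate to a positive field by a diffeomorphism that is the identity near $S$.*

*Proof.* Suppose that the claim holds for $h_1$ and for $h_2$, for every positive $X$ transverse to $S$. Then it holds for $h_1h_2$. Indeed, treat $h_1$ first, and then insert $h_2$ in a collar so thin that nothing in it has changed.

Follow the characteristic arc through a point of $\operatorname{int}S$ to a nearby point off $\mathscr M$. This shows that the point lies in the interior of a closed coordinate rectangle $Q\subset\operatorname{int}S$ with two properties: $\alpha|_S$ is a positive multiple of $dz$, and the segment $y=0$ crosses the interior of $Q$ and misses $\mathscr M$. A diffeomorphism supported in $\operatorname{int}Q$ and $C^1$-close to the identity is the product of a vertical and a horizontal one. By Lemma 2.4 it suffices to treat these two kinds.

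In $[0,b]\times Q$ we have $\alpha(\partial_y)=O(x)$. Suspend a horizontal map $\sigma$ by the isotopy $(1-\chi(x))\,\mathrm{id}+\chi(x)\sigma$. This changes $\alpha(X)$ by $O(x|\chi'|)$, with a constant independent of $\sigma$. Since $\int_0dx/x$ diverges, $\chi$ can pass from $0$ to $1$ within any interval $(0,b')$ while $x|\chi'|$ stays arbitrarily small. So there are $0<b_1<b_2<b_3<b$ such that *every* horizontal map of $Q$ has positive suspensions over $(b_1,b_2)$ and over $(b_3,b)$. This settles the horizontal case.

Let $h$ be vertical, and let $J$ be a compact interval inside the $z$-range of $Q$ that contains the heights of its support. Take the positive segment $\{x=(b_2+b_3)/2,\ y=0\}$, prolonged slightly beyond $Q$. Put $O:=S\cup([0,b]\times Q)$. For small $b$ the segment misses $\mathscr M$, and $\Omega\setminus O$ is connected and meets $\mathscr M$. Each end of the segment therefore lies in a component of $\Omega\setminus(O\cup\mathscr M)$ that borders on a disc of $\mathscr M$ transverse to $\ker\alpha$.

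By Lemma 2.3 we can prolong the segment in $\Omega\setminus O$ to a positive arc $\gamma$ with exactly three crossings of $\mathscr M$, all transverse. One comes before the segment. After the segment, the arc passes through such a disc and returns through it. A small perturbation away from the segment makes $\gamma$ embedded and nowhere tangent to $X$. It also ensures that, at the middle crossing, the line $\ker\alpha\cap\operatorname{span}(X,\gamma')$ is not tangent to $\mathscr M$.

Thicken $\gamma$ to a ribbon transverse to $X$, extending the given slice and its coordinates $(y,z)$ along the segment. By the last condition, adding a multiple of $X$ to $\partial_y$ near the middle crossing achieves (4.2). A sufficiently thin flow box $T$ over the ribbon satisfies the hypotheses of Lemma 4.4. It misses $S$, and it meets $[0,b]\times Q$ only where $b_2<x<b_3$.

Let $\eta$ be given by that lemma. Choose a horizontal map $\sigma$, independent of $z$ for $z\in J$, that moves the support of $h$ into $|y|<\eta$. Then $h':=\sigma h\sigma^{-1}$ is vertical and supported in $(-\eta,\eta)\times J$. Suspend $\sigma$ over $(b_1,b_2)$, then $h'$ inside $T$, then $\sigma^{-1}$ over $(b_3,b)$. The result is a suspension of $h$ that is positive outside a compact subset of $T$. Lemma 4.4 makes it positive in $T$. $\square$

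This gives the three-dimensional counterpart of Lemma 4.3.

**Lemma 4.6.** *If $n=3$, $\alpha$ is in general position and (4.1) holds, then $X\sim X'$ for a positive field $X'$.*

*Proof.* On $K(X)$, a covector that is positive on both $X$ and $Y$ is not parallel to $\alpha$. Choose the charts in Lemma 4.2 with all $dl_j$ close to one such covector. Then no positive combination of the $dl_j$ is parallel to $\alpha$. Apply that lemma, and rescale each cell to $P=\{0<l_j<1\}$. For parameters $a_j>0$ put
$$\vartheta:=\sum_j\Big(\log\frac{l_j}{1-l_j}+a_jl_j\Big).$$
The level surfaces of $\vartheta$ are transverse to $\ker\alpha$. Along every orbit of $X$ in $P$, the function $\vartheta$ increases from $-\infty$ to $+\infty$. The flow of $X/d\vartheta(X)$ thus identifies $P$ with $\mathbb R\times S_0$, where $S_0:=\{\vartheta=t\}$. The surface $S_0$ is contractible, hence a plane.

Take $t>\max_{K(X)\cap P}\vartheta$. Away from the isolated tangencies, let $e$ be a local generator of $\ker\alpha\cap T\mathscr M$. The map $(q,a,t)\mapsto(\vartheta(q)-t,\ d\vartheta(e(q)))$, with $q\in\mathscr M$, is a submersion. For almost every $(a,t)$ its zeros in $q$ are therefore isolated. Then no characteristic arc of $S_0$ lies in $\mathscr M$.

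Choose a closed disc $S\subset S_0$ and $t_0<t$ such that $K(X)\cap P$ lies in the interior of $[t_0,t]\times S$. Rescale $X$ so that $d\vartheta(X)=1$ on $[t_0,t+1]\times S$. Add to $X$ a field tangent to the levels of $\vartheta$ and supported inside $[t_0,t]\times S$, so that the sum is positive in $P$.

Doing this in every cell gives a positive field $X^+$. In these cylinders it is a suspension of a diffeomorphism $h$ of the union of the discs. Then $(X^+)^{h^{-1}}$ is a suspension of the identity, so it is conjugate to $X$. Lemma 4.5 completes the proof. $\square$

Condition (4.1) can now be weakened to a homotopy condition.

**Theorem 4.1.** *Let $\alpha$ be in general position on a connected manifold of dimension $n\ge3$. If a nowhere zero field $X$ is compactly homotopic to a positive field, then $X\sim X'$ for a positive field $X'$.*

*Proof.* Subdivide and smooth the homotopy. This gives fields $X=X_0,X_1,\dots,X_m$ that agree outside a compact set, with $X_m$ positive and with an acute angle between consecutive fields.

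For $i<m$ choose a form $\beta_i$ in general position that is positive on $X_i$ and on $X_{i+1}$. Such forms exist by Thom's transversality theorem, for the following reason. Among jets with $\beta\ne0$, the equation $\beta\wedge d\beta=0$ says that $d\beta$ vanishes on $\ker\beta$. It has codimension $\binom{n-1}2$, which is $3$ for $n=4$ and exceeds $n$ for $n\ge5$.

For $n=3$ write $\beta\wedge d\beta=\mu\,\mathrm{vol}$ locally. The conditions $\{\mu=0,\ d\mu=0\}$ and $\{\mu=0,\ \beta\wedge d\mu=0\}$ have codimensions $4$ and $3$. To make the Martinet surface nonempty, perturb a form that equals $dz+y^2dx$ in some small chart.

Put $\beta_m:=\alpha$. Suppose that $X'\sim X$ and $\beta_{i-1}(X')>0$, which holds for $i=1$ with $X'=X$. Then $X'+kX_i\ne0$ for $k\ge0$, and $X'=X_i$ outside a compact set. So $(X',X_i)$ satisfies (4.1) for $\beta_i$. Lemma 4.3 or 4.6 gives $X''\sim X$ with $\beta_i(X'')>0$. Induction on $i$ finishes the proof. $\square$

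**Remark 4.1.** For $n=3$ the condition $\mathscr M\ne\emptyset$ cannot be dropped. On $S^2\times S^1$ the plane field tangent to the spheres is homotopic to a contact structure [7, Section 4.3]. However, no contact structure is transverse to the circles [8].

Returning to problem (1.1), we obtain the main result.

**Theorem 4.2.** *Let $n\ge3$ and let (C1)–(C3) hold. If $n=3$, assume also that $p$ is interior.*

1. *If $\tau(F)=1$, then (1.1) has no pseudomonotone model.*
2. *If $\tau(F)=0$ and $\alpha$ is in general position on $\operatorname{int}C\setminus\{p\}$, then (1.1) has a strongly monotone flat model.*
3. *For almost every sufficiently small polynomial map $P$ of degree at most three with $P(p)=0$, the map $F+P$ satisfies (C2) and (C3), is in general position on $\operatorname{int}C\setminus\{p\}$, and has $\tau(F+P)=\tau(F)$.*

*Proof.* The first claim follows from Theorem 3.1 and Proposition 3.1(1).

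For the second, Proposition 3.1(2) gives a radial field that is compactly homotopic to $Y$ on $\Omega=\operatorname{int}C\setminus\{p\}$. By Theorem 4.1 it is equivalent to a positive field. The equivalence changes nothing near $\partial C\cup\{p\}$ and maps orbits to orbits, so the new field is radial. Theorem 3.1 applies.

For the third, (C2) is stable under small $P$. By (3.1), $Y$ is still positive for $F+P$. Thus $p$ remains the only solution and the twist is unchanged. The 2-jet of $P$ at any point other than $p$ is arbitrary. Parametric transversality and the codimensions above therefore give general position for almost every $P$, except possibly for the condition $\mathscr M\ne\emptyset$.

For $n=3$, almost every $F':=F+P$ has $\operatorname{curl}F'(p)\ne0$. Then
$$\langle F',\operatorname{curl}F'\rangle(x)=\langle DF'(p)(x-p),\operatorname{curl}F'(p)\rangle+O(|x-p|^2)$$
changes sign near the interior point $p$, because $DF'(p)$ is invertible. $\square$

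If uniformly small errors are allowed, the twist can be removed and smoothness is not needed.

**Corollary 4.1.** *Let $n\ge3$, let $C$ be convex and satisfy (C1), and let $F$ be continuous on $C$. If the solution set is connected and lies in $\operatorname{int}C$, then $F$ is a uniform limit of smooth maps that have strongly monotone flat models.*

*Proof.* Take a connected open neighbourhood $U$ of the solution set, with closure in $\operatorname{int}C$, on which $|F|<\varepsilon/2$. By (2.1) and compactness, a close smooth approximation $F_1$ has no solution outside $U$. We may assume that $|F_1|<\varepsilon$ on $U$ and that $F_1$ has finitely many zeros. They lie inside a smoothly embedded ball $D\subset U$.

By (2.1), $F_1|_{\partial C}$ is homotopic through nowhere zero maps to a field pointing out of $C$. Hence $F_1$ has degree one on $\partial D$. By Hopf's theorem we can redefine $F_1$ inside $D$, keeping $|F_1|<\varepsilon$, so that it has a single zero $p$ and is a positive multiple of $x-p$ near $p$.

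Choose $Y=x-p$ near $p$. If $\tau(F_1)=1$, rotate both $F_1$ and $Y$ through one full turn across a small shell about $p$. This preserves $|F_1|$ and positivity, and by Lemma 2.2 it makes the twist zero. Now apply parts 3 and 2 of Theorem 4.2. $\square$

## 5. Examples

The following examples show that the twist, the genericity assumption and the bound $n\ge3$ all matter. In each of them $C$ is the closed unit ball and $p=0$. The smooth function $\chi:[0,1]\to[0,1]$ equals $0$ near $0$ and $1$ near $1$.

**Example 5.1.** Let $n\ge3$, and let $R(t)$ be the rotation by the angle $t$ in the first two coordinates. Put
$$F_k(x):=R\big(2\pi k\chi(|x|)\big)x,\qquad k\in\mathbb Z.$$
Each $F_k$ satisfies $|F_k(x)|=|x|$ and equals $x$ near the origin and near the boundary. It is itself a positive outward field, so $\tau(F_k)=k\bmod2$.

Let $P$ be small and as in Theorem 4.2. For odd $k$, no Hadamard metric makes $F_k+P$ pseudomonotone. For even $k$ and almost every $P$, a change of variables makes it strongly monotone.

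**Example 5.2.** On $\mathbb R^4=\mathbb C^2$ let $F(x):=e^{2\pi i\chi(|x|)}x$. This is a full rotation in each of two planes, so $\tau(F)=0$.

On a sphere where $\chi=1/2$ we have $F=-x$, so every positive field points inward there. A backward orbit starting on $\partial C$ cannot cross this sphere, and no positive field is radial. Thus $F$ has no pseudomonotone model, although almost every small perturbation $F+P$ has one.

**Example 5.3.** On $\mathbb R^2=\mathbb C$ let $F(z):=e^{i\theta(|z|)}z$, where $\theta$ is smooth, vanishes near $0$ and $1$, and has $\theta(1/2)=-2\pi$. The associated loop is null-homotopic. We show that no smooth $F'$ with $|F'-F|<1/4$ has a strongly monotone flat model.

Suppose that one does. Its solution lies in $|z|<1/2$. The segment in the model from the solution to a boundary point gives an embedded arc $\gamma$ with $\langle F',\gamma'\rangle>0$. Pass to a subarc that crosses the annulus $1/2\le|z|\le1$ from the inner to the outer circle. Then $w:=\log\gamma$ is an embedded arc crossing a vertical strip.

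The continuous argument of $w'$ starts in $[-\pi/2,\pi/2]$ and stays within $2\pi/3$ of $\theta(|\gamma|)+2\pi$. So it ends above $4\pi/3$.

On the other hand, following Hopf [11], deform the path of tangents through secants. The new path consists of the secants from the initial point of $w$, followed by the secants to its final point. All of them have nonnegative real part, so the argument ends in $[-\pi/2,\pi/2]$. This contradiction shows that Theorem 4.2 and Corollary 4.1 fail for $n=2$.

## 6. Concluding Remarks

Under (C1) and (C2), curved Hadamard metrics make no more problems pseudomonotone than flat ones do. Under (C1)–(C3), a single element of $\mathbb Z/2$ decides whether a generic problem can be made monotone, for $n\ge4$ and for interior solutions when $n=3$. The coordinates are constructed from the solution, so these are existence results. They do not replace intrinsic algorithms such as that of [22].

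We have not treated degenerate solutions, apart from Corollary 4.1, or unbounded feasible sets. Boundary solutions in dimension three also remain open. There $\alpha$ can be a contact form on all of $C$, and Lemma 4.4 is then unavailable.
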